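\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exploration Without a Schedule: Learning the Log-Variance Gives Square-Root Regret in Continuous-Time Indefinite Linear--Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

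\begin{abstract}
We study model-free reinforcement learning for continuous-time linear--quadratic (LQ) problems with state- and control-dependent volatilities, multi-dimensional states and possibly indefinite weights. We show that exploration needs neither a schedule nor entropy regularization. It suffices to update the logarithm of the variance of a Gaussian policy by policy gradient, with an arbitrary constant learning rate. The gradient noise then makes the log-variance behave as a reflected Brownian motion, and the cumulative exploration as its local time. The expected cost of exploration over $N$ iterations is asymptotic to $\sigma\sqrt{lN/\pi}$, whatever the hyperparameters, where $l$ is the control dimension and $\sigma^2$ is the mean variance of the optimal return given the initial state. The resulting actor--critic algorithm has regret $O(\sqrt N)$ up to a logarithmic factor. This exponent is optimal, and improves on the exponent $3/4$ known for scalar states. Decreasing the learning rate is harmful: for nonnegative weights, the rate $n^{-\rho}$ gives the regret exponent $\min\{\frac12+\rho,1\}$ exactly.
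\end{abstract}

\section{Introduction}

Linear--quadratic (LQ) control is the standard testing ground for stochastic control and for its learning counterparts. If the control enters the volatility, an LQ problem can be well posed although the control weight is zero or negative, because large controls are penalized through the noise they create \cite{CLZ,YZ}. When the coefficients are known, these \emph{indefinite} problems are solved by a generalized Riccati equation. When they are unknown, continuous-time reinforcement learning (RL) \cite{WZZ,JZ} samples controls from a Gaussian policy and improves that policy directly from the observed trajectories.

The variance of the policy determines how much the agent explores. In regret analyses it is normally prescribed as a function of the iteration count. With such schedules, \cite{STZ} obtains regret $\sqrt N$ by a model-based method when the volatility is uncontrolled, and \cite{CK} obtains square-root regret by a model-free method in discrete time. With controlled volatility, \cite{HJZ} obtains $N^{3/4}$ by a model-free method, for scalar states and no control cost. (We omit logarithmic factors in this discussion.) Logarithmic regret is possible under additional identifiability or self-exploration conditions \cite{BGHZ,BHX}, but in general the square root cannot be improved \cite{SF}.

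Huang and Zhou \cite{HZ} point out that schedules must be tuned and do not respond to data, and they propose to learn the variance by policy gradient. They recover the bound $N^{3/4}$ for the class of \cite{HJZ}. Their variance, however, is steered toward a prescribed multiple of $n^{-1/4}$ by a decreasing entropy weight. They leave two questions open: whether adaptive exploration can give a better regret bound, and how to treat multi-dimensional states. Behind the first lies a more basic one. Can the right amount of exploration come from the data alone?

We show that it can. We remove the entropy term and update the \emph{logarithm} of the variance by policy gradient with a \emph{constant} learning rate $\eta$. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item The cumulative cost of exploration, divided by $\sqrt N$, converges to a Brownian local time. The limit does not depend on $\eta$, the initial variance or any other hyperparameter (Theorem~\ref{thm:explore}).
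\item For every $\eta>0$, the regret is $O(\sqrt N\log^2N)$ in the class of \cite{HJZ,HZ}. It is $O(\sqrt N\log^4N)$ for uniformly convex, possibly indefinite, problems in any dimension (Theorem~\ref{thm:regret}). These bounds include all discretization errors. No learner has a better exponent over the latter class (Proposition~\ref{prop:lower}).
\item For nonnegative weights, replacing $\eta$ by $\eta n^{-\rho}$ gives regret $N^{\min\{1/2+\rho,1\}+o(1)}$ (Theorem~\ref{thm:exponent}). Thus the constant rate is the only optimal one in this family.
\end{enumerate}
Unlike \cite{HZ}, we assume that a bounded set containing the optimal parameters is known and that the temporal differences are noisy; see Assumptions~\ref{as:set} and~\ref{as:noise}. We learn a single variance, shared by all control coordinates.

Learning the variance of a Gaussian policy goes back to \cite{Wil}. A learned, state-independent log standard deviation is common in practice \cite{TRPO}, often without an entropy bonus \cite{PPO}. The closest theoretical works on it are \cite{PBR}, which designs a safe update for the variance, \cite{MMPM}, which proves convergence guarantees when the variance is learned jointly with the mean, and \cite{HY}, which studies the noise-to-signal ratio of the gradient. For softmax policies in finite bandits, \cite{Mei} proves that gradient noise prevents premature commitment under any constant learning rate; see \cite{Lat,JO} for the dependence of the regret on that rate. In evolution strategies it is a known design principle that the logarithm of the step size should have no drift under pure noise \cite{Han}. To our knowledge, it has not been shown before that this random walk supplies the regret-optimal amount of exploration. Our proofs use the idea of Skorokhod reflection \cite[Chapter VI]{RY}, Lyapunov functions for near-critical random walks \cite{MPW}, and the telescoping argument for online gradient descent with varying curvature \cite{BHR}.

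Section~\ref{sec:form} sets up the problem, Section~\ref{sec:expl} introduces the exploration rule, and Section~\ref{sec:algo} completes the algorithm. Section~\ref{sec:regret} contains the analysis and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:form}

\subsection{The Classical Problem}

The state $x(t)\in\R^d$ and the control $u(t)\in\R^l$ satisfy
\begin{equation}\label{eq:sde}
\dd x=(Ax+Bu)\,\dd t+\sum_{j=1}^m(C_jx+D_ju)\,\dd W^{(j)}+F\,\dd W^{(0)},\qquad x(0)=x_0 .
\end{equation}
The Brownian motions $W^{(1)},\dots,W^{(m)}$ are scalar and $W^{(0)}$ is $d$-dimensional. They are independent of each other and of $x_0$. The agent maximizes
\[
J(u)=-\tfrac12\E\Big[\int_0^T(x^\top Qx+u^\top Ru)\,\dd t+x(T)^\top Hx(T)\Big]
\]
over non-anticipative square-integrable controls, where $Q,R,H$ are symmetric. Let $J^*$ be the optimal value. We write $|\cdot|$ for the Euclidean and Frobenius norms, and set
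\[
\cR(P)=R+\sum_jD_j^\top PD_j,\qquad \cB(P)=B^\top P+\sum_jD_j^\top PC_j .
\]
The Riccati equation is
\begin{equation}\label{eq:ric}
\dot P+A^\top P+PA+\sum_jC_j^\top PC_j+Q-\cB(P)^\top\cR(P)^{-1}\cB(P)=0,\qquad P(T)=H.
\end{equation}
We treat two classes of problems together.

\emph{Case I (the class of \cite{HJZ,HZ}).} Here $d=1$, $R=0$, $F=0$, $\sum_jD_j^\top D_j\succ0$, $Q,H\ge0$, $Q+H>0$, and $x_0\neq0$ is deterministic. Equation \eqref{eq:ric} reduces to a linear equation, whose solution $P^*$ is positive on $[0,T)$. The optimal gain is the constant $K^*=-\cR(1)^{-1}\cB(1)$. For $x_0=0$, see Remark~\ref{rem:zero}.

\emph{Case II (the general class).} Here $d$ is arbitrary and $Q,R,H$ may be indefinite. We assume that \eqref{eq:ric} has a solution $P^*$ with $\cR(P^*)\succ0$ on $[0,T]$, which is equivalent to uniform convexity of the cost \cite{SLY}. The optimal gain $K^*(t)=-\cR(P^*(t))^{-1}\cB(P^*(t))$ depends on time. The initial state has moments of all orders and is not concentrated on the zero set of a nonzero polynomial of degree at most two. For example, it may be a nondegenerate Gaussian.

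In both cases, It\^o's formula gives the usual completion of squares. With $\E^t$ denoting conditional expectation at time $t$,
\begin{equation}\label{eq:square}
\begin{aligned}
&\E^t\Big[\int_t^T(x^\top Qx+u^\top Ru)\,\dd t'+x(T)^\top Hx(T)\Big]\\
&\quad=x(t)^\top P^*(t)x(t)+\int_t^T\tr(F^\top P^*F)\,\dd t'+\E^t\int_t^T(u-K^*x)^\top\cR(P^*)(u-K^*x)\,\dd t'.
\end{aligned}
\end{equation}

\subsection{The RL Problem}

The agent knows none of the coefficients. At iteration $n\ge1$ it has a gain $K_n(\cdot)$, a critic $-\frac12x^\top P_n(t)x$ with $P_n$ symmetric, and a variance $\Gamma_n>0$. It observes $x_k=x(t_k)$ on a grid $t_k=k\Delta_n$, and on $[t_k,t_{k+1})$ it applies the constant control
\begin{equation}\label{eq:policy}
u_k=K_n(t_k)x_k+\sqrt{\Gamma_n}\,\xi_k,\qquad \xi_k\ \text{i.i.d.}\ \mathcal N(0,I_l).
\end{equation}
It also observes the terminal reward and the running rewards
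\[
r_k=-\tfrac12\int_{t_k}^{t_{k+1}}(x^\top Qx+u_k^\top Ru_k)\,\dd t+\nu\big(W^{(r)}(t_{k+1})-W^{(r)}(t_k)\big),
\]
where $\nu\ge0$ and $W^{(r)}$ is an independent Brownian motion. Every episode uses fresh copies of $x_0$ and of all noises. Let $J_n$ be the value of the sampled policy \eqref{eq:policy} in the continuous-time system \eqref{eq:sde}. The regret is
\[
\Reg(N)=\sum_{n=1}^N\E[J^*-J_n].
\]

As in \cite{HJZ,HZ}, the critic need not be trained in Case I, and we fix $P_n\equiv1$ there. Accordingly, put $P^\circ=1$ in Case I and $P^\circ=P^*$ in Case II. Write $\theta_n=(K_n,P_n)$ and $\theta^*=(K^*,P^\circ)$. In both cases
\begin{equation}\label{eq:foc}
\cR(P^\circ)\succ0,\qquad \cR(P^\circ)K^*+\cB(P^\circ)=0\qquad\text{on }[0,T].
\end{equation}

\begin{assumption}\label{as:set}
The agent knows a compact convex set $\Theta=\Theta_K\times\Theta_P$ such that $K^*(t)$ is interior to $\Theta_K$ for all $t$. In Case I, $\Theta_P=\{1\}$. In Case II, $P^*(t)$ is interior to $\Theta_P$, within the symmetric matrices, for all $t$.
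\end{assumption}

\begin{assumption}\label{as:noise}
For all $x\ne0$ and $(K,P)\in\Theta$,
\[
v(x,K,P):=\nu^2+|F^\top Px|^2+\sum_j\big(x^\top P(C_j+D_jK)x\big)^2>0 .
\]
\end{assumption}

The function $v$ is the instantaneous variance of the temporal difference. Assumption~\ref{as:noise} holds whenever $\nu>0$, however large $\Theta$ is, so the agent can always enforce it by adding noise to its rewards. With $\nu=0$, it holds if $F$ and all $P\in\Theta_P$ are invertible. It also holds in the first experiment of \cite{HZ}, where $v=x^4(1+K)^2$ and $\Theta_K=[-2.25,-1.1]$. Both assumptions are in force from now on.

With $x^*$ the optimal state process, define the positive constants
\[
h=\tfrac12\int_0^T\tr\cR(P^\circ(t))\,\dd t,\qquad \sigma^2=\E\int_0^Tv\big(x^*(t),\theta^*(t)\big)\,\dd t .
\]
In Case II they have a direct meaning. By \eqref{eq:square}, $h\Gamma$ is the loss per episode caused by adding exploration of variance $\Gamma$ to the optimal feedback. By It\^o's isometry, $\sigma^2$ is the expected conditional variance, given $x_0$, of the observed return of the optimal policy.

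\section{Data-Driven Exploration Without a Schedule}\label{sec:expl}

\subsection{Limitations of a Scheduled Temperature}

In \cite{HZ} the temperature is proportional to $1/b_n$, where $b_n$ is a deterministic sequence of order $n^{1/4}$. The learned covariance tracks $c_\gamma b_n^{-1}\cR(1)^{-1}$, with $c_\gamma$ a hyperparameter, and is projected so as to stay above $b_n^{-1}I$. The cumulative exploration, and hence the regret, is therefore at least of order $N^{3/4}$ on every data set.

Some device of this kind looks necessary, since exploration only lowers the expected reward and the exact gradient always asks for a smaller variance. The \emph{sampled} gradient behaves differently.

\subsection{Learning the Log-Variance}

Fix any cap $\bar\Gamma>0$ and set
\begin{equation}\label{eq:Gamma}
\Gamma_n=\bar\Gamma\exp(s_n\wedge0),\qquad s_n\in\R .
\end{equation}
The temporal difference on the $k$-th step is
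\[
\delta_k=r_k-\tfrac12x_{k+1}^\top P_n(t_k)x_{k+1}+\tfrac12x_k^\top P_n(t_k)x_k .
\]
The derivative of the log-density of \eqref{eq:policy} with respect to $\log\Gamma$ is $\frac12(|\xi_k|^2-l)$. The policy gradient method of \cite{JZ}, at zero temperature, thus leads to
\begin{equation}\label{eq:s}
s_{n+1}=s_n+\eta_nZ_n,\qquad Z_n=\sum_k\tfrac12(|\xi_k|^2-l)\,\delta_k .
\end{equation}
The cap in \eqref{eq:Gamma} acts on the variance only; $s_n$ is never clipped. Our proposal is $\eta_n=\eta$ for an arbitrary $\eta>0$. To compare it with decreasing rates, we analyze the family
\[
\eta_n=\eta\,n^{-\rho},\qquad \rho\ge0 .
\]

Here is the mechanism when $\rho=0$. The mean of $Z_n$ is about $-h\Gamma_n$, while its variance stays of order one as $\Gamma_n\to0$. So $s_n$ moves as a driftless random walk when it is very negative, and is pushed down when it approaches zero. The total push equals $\eta$ times the total cost of exploration. Keeping a random walk with steps of size $\eta$ below a barrier for $N$ steps takes a push of order $\eta\sqrt N$. The learning rate cancels, and the square root appears although it was not built into the rule.

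\section{An Actor--Critic Algorithm Without an Exploration Schedule}\label{sec:algo}

\subsection{Parameterization and Discretization}

In Case I let $q_n=1$. In Case II let $q_n$ be the largest power of two not exceeding $1+\log n$. Divide $[0,T)$ into $q_n$ equal half-open pieces, and let $\cV_n$ be the space of pairs $(K(\cdot),P(\cdot))$ that are polynomials of degree less than $q_n$ on each piece. These spaces increase with $n$ and have dimension $O(q_n^2)$. The time step is
\[
\Delta_n=\frac{T}{q_n\lceil n^{5/8}\rceil},
\]
which has the same order as in \cite{HZ} up to the factor $q_n$.

\subsection{Policy Evaluation and Improvement}

Let $G_k$ be the observed return from $t_k$ on, including the terminal reward. For $t\in[t_k,t_{k+1})$ define $Y_n(t)=(Y_n^K(t),Y_n^P(t))$ by
\begin{equation}\label{eq:Y}
Y^K_n(t)=\sqrt{\Gamma_n}\,\xi_kx_k^\top\frac{\delta_k}{\Delta_n},\qquad
Y^P_n(t)=\Gamma_n\big(x_kx_k^\top-\tilde x_k\tilde x_k^\top\big)\big(-2G_k-x_k^\top P_n(t_k)x_k\big).
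\end{equation}
The first component is $\Gamma_n$ times the policy gradient for the gain. The second is $\Gamma_n$ times a regression step for the critic. There, $\tilde x$ is the state in a second, independent episode under the same policy. It centers the features, so that the constant term of the value function need not be learned. Counting episodes instead of iterations therefore doubles the regret. In Case I we put $Y_n^P=0$ and omit the second episode.

\subsection{Projections and the Algorithm}

Let $\cK_n=\{\theta\in\cV_n:\theta(t)\in\Theta\text{ for all }t\}$, and let $\Pi_n$ be the $L^2[0,T]$ projection onto this finite-dimensional convex set. The learning rate of $\theta$ is determined by the exploration carried out so far:
\begin{equation}\label{eq:theta}
\theta_{n+1}=\Pi_n(\theta_n+a_nY_n),\qquad a_n=\frac{\log S_n}{S_n},\qquad S_n=3+\sum_{i=1}^n\Gamma_i .
\end{equation}

\medskip
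\noindent\textbf{Algorithm 1.} Choose any $\eta>0$, $\bar\Gamma>0$, $s_1\in\R$ and any constant $\theta_1\in\Theta$. For $n=1,2,\dots$:
\begin{enumerate}[nosep]
\item Set $\Gamma_n$ by \eqref{eq:Gamma} and collect data with the policy \eqref{eq:policy}.
\item Update the log-variance by \eqref{eq:s}.
\item Update the actor and the critic by \eqref{eq:Y} and \eqref{eq:theta}.
\end{enumerate}
\medskip

The algorithm estimates no coefficient and solves no Riccati equation. When $\rho=0$, the iteration count enters only through the numerical resolution $(q_n,\Delta_n)$.

\section{Regret Analysis}\label{sec:regret}

We write $c$ for large and $\kappa$ for small positive constants, which may change from line to line. They depend on the model, $\Theta$, $\eta$, $\rho$, $\bar\Gamma$ and $s_1$, but not on $n$ or $N$. We take $N\ge2$. We write $\E_n$ for expectation given everything observed before iteration $n$, and set $\eps_n=q_n^2n^{-5/8}$. Note that $\sum_n\eps_n^2<\infty$.

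\subsection{Estimates for One Iteration}

The first lemma collects what we need about a single iteration. It is proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
There are $\mu>0$, $n_0\ge2$, a norm $\|\cdot\|$ equivalent to that of $L^2[0,T]$, and random variables $X_n$ and $U_n\ge0$ with the following properties. Put $e_n=\|\theta_n-\theta^*\|^2$, so that $e_n\le c$. For all $n$:
\begin{enumerate}[label=(\alph*)]
\item $\kappa\|K_n-K^*\|_{L^2}^2-cn^{-5/8}\le J^*-J_n\le c(\Gamma_n+e_n+n^{-5/8})$.
\item $\E_nZ_n=-\Gamma_nh_n$ with $|h_n-h|\le c(\sqrt{e_n}+\eps_n)$, and $\E_n|Z_n|^p\le c_p$ for every $p\ge2$.
\item $\|\theta_{n+1}-\theta_n\|\le cU_n$ and $\E_nU_n^4\le cq_n^4\Gamma_n^2$.
\end{enumerate}
For $n\ge n_0$:
\begin{enumerate}[label=(\alph*),start=4]
\item $|\E_nZ_n^2-l\sigma^2/2|\le c(e_n+\Gamma_n+\eps_n)^{1/2}$, and $\E_nZ_n^2\ge\kappa$ whenever $\Gamma_n\le\kappa$.
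\item $e_{n+1}\le e_n+2a_nX_n+a_n^2U_n^2+cn^{-3}$ and $\E_nX_n\le\Gamma_n(-\mu e_n+c\eps_n^2)$.
\item $|\E_n[X_nf(Z_n)]|\le c\Gamma_n\sqrt{e_n}$ for every $1$-Lipschitz function $f$ with $f(0)=0$, which may depend on the past.
\end{enumerate}
\end{lemma}

Part (f) says that the noises driving $\theta_n$ and $s_n$ are nearly uncorrelated. The Cauchy--Schwarz inequality would give only $\sqrt{\Gamma_n}$ in place of $\Gamma_n$. We first use (c) and (e) to bound the error weighted by exploration.

\begin{lemma}\label{lem:weighted}
We have $\sum_na_n^2\Gamma_n\le c$ and $\E\sum_{n\le N}\Gamma_ne_n\le cq_N^2\log^2N$.
\end{lemma}

\begin{proof}
The function $(\log S)/S$ decreases on $[3,\infty)$, and $S_N\le cN$. Comparison with integrals gives $\sum_na_n^2\Gamma_n\le c$ and $\sum_{n\le N}a_n\Gamma_n\le c\log^2N$. Since $(S/\log S)'\le1/\log S$,
\[
\frac1{a_n}-\frac1{a_{n-1}}\le\frac{\Gamma_n}{\log S_{n-1}}\le\mu\Gamma_n+\Gamma_n\mathbf 1\{S_{n-1}\le e^{1/\mu}\}.
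\]
Also $1/a_n\le cn$. Hence Lemma~\ref{lem:one}(c),(e) give, for $n\ge n_0$,
\[
\E_n\frac{e_{n+1}}{a_n}\le\frac{e_n}{a_{n-1}}-\mu\Gamma_ne_n+c\Big(\Gamma_n\mathbf 1\{S_{n-1}\le e^{1/\mu}\}+\eps_n^2+q_n^2a_n\Gamma_n+n^{-2}\Big).
\]
The terms with the indicator add up to at most $e^{1/\mu}+\bar\Gamma$. Take expectations and sum over $n_0\le n\le N$.
\end{proof}

\subsection{Convergence Analysis of the Exploration}

\begin{theorem}\label{thm:explore}
\begin{enumerate}[label=(\alph*)]
\item If $0\le\rho<\frac12$, then $\E S_N\le c\sqrt N$.
\item Let $\rho=0$ and $n(t)=1\vee\lceil Nt\rceil$. Let $\mathsf W$ be a standard Brownian motion with running maximum $\overline{\mathsf W}$. As $N\to\infty$,
\[
\frac1{\sqrt N}\Big(hS_{n(t)},\,-\frac{s_{n(t)}}{\eta}\Big)_{t\in[0,1]}\ \Longrightarrow\ \sigma\sqrt{\frac l2}\,\big(\overline{\mathsf W}_t,\ \overline{\mathsf W}_t-\mathsf W_t\big)_{t\in[0,1]}
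\]
in the uniform topology. Moreover, $\E\sum_{n\le N}h\Gamma_n\sim\sigma\sqrt{lN/\pi}$.
\end{enumerate}
\end{theorem}

By L\'evy's theorem, $\overline{\mathsf W}-\mathsf W$ is a reflected Brownian motion and $\overline{\mathsf W}$ is its local time. Two consequences deserve mention. First, at a typical iteration $-\log\Gamma_N$ is of order $\sqrt N$, so the variance appears to have collapsed. It nevertheless returns in bursts, whose total size is of order $\sqrt N$. Second, in Case II the limiting cost of exploration is determined by $\sigma$ and $l$ alone. It does not change with the units of the control, whereas the cost $h\sum_n\Gamma_n$ of a fixed schedule changes by an arbitrary factor.

\begin{proof}[Proof of (a)]
Let $\zeta_n=Z_n-\E_nZ_n$ and $M_n=\sum_{i<n}i^{-\rho}\zeta_i$. Summing \eqref{eq:s} gives the balance equation
\begin{equation}\label{eq:balance}
\sum_{i<n}i^{-\rho}\,\Gamma_ih_i=M_n-\frac{s_n-s_1}{\eta}.
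\end{equation}
Let $j$ be the last index in $[1,N]$ with $s_j\ge s_1\wedge(-\log N)$. Then $\Gamma_i\le\bar\Gamma/N$ for $j<i\le N$, so $S_N\le c+\sum_{i<j}\Gamma_i$. By Lemma~\ref{lem:one}(b), $h_i\ge h/2-c(e_i+\eps_i^2)$. Using \eqref{eq:balance} at $n=j$, we obtain
\begin{equation}\label{eq:Spath}
N^{-\rho}S_N\le c\Big(\max_{n\le N}|M_n|+\log N+\sum_{n\le N}\Gamma_ne_n\Big).
\end{equation}
Doob's inequality gives $\E\max_{n\le N}M_n^2\le cN^{1-2\rho}$, and Lemma~\ref{lem:weighted} completes the proof.
\end{proof}

For (b), we show that \eqref{eq:balance} becomes a Skorokhod reflection problem in the limit. The proof uses Theorem~\ref{thm:theta} below, which does not depend on Theorem~\ref{thm:explore}, and is given in Appendix~\ref{app:limit}.

\subsection{Convergence Analysis of the Actor and the Critic}

Lemma~\ref{lem:weighted} controls the error only while the agent explores. Between bursts, $\theta_n$ is almost frozen and its error is paid at every iteration. The pauses are excursions of a random walk, and a single one may last for a positive fraction of the run. The next theorem accounts for them.

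\begin{theorem}\label{thm:theta}
If $0\le\rho<\frac12$, then $\sum_{n\le N}\E e_n\le cN^{1/2+\rho}q_N^2\log^2N$.
\end{theorem}

Fix $N$, and put $L=N^{1/2-\rho}$ and $y_n=-s_n$. Define $\Phi(y)=0$ for $y\le0$ and
\[
\Phi(y)=L(1-e^{-y/L})+1-(1+y)^{-1/2}\qquad\text{for }y\ge0 .
\]
This function is $2$-Lipschitz, concave on $[0,\infty)$, and satisfies $0\le\Phi(y)\le2y^+$. Informally, $(N/L)\Phi(y_n)$ is the expected remaining length of the current pause, truncated at $N$. The term $1-(1+y)^{-1/2}$ absorbs rare large jumps. It is needed because $Z_n$ need not have exponential moments.

\begin{lemma}\label{lem:lyap}
For $n_0\le n\le N$,
\[
\E_n\Phi(y_{n+1})\le\Phi(y_n)-\frac\kappa N\big(L-\Phi(y_n)\big)+c\Gamma_n .
\]
\end{lemma}

\begin{proof}
Write $y=y_n$ and $z=-\eta_nZ_n$. Suppose first that $y>y_*$, where $y_*$ is a large constant independent of $N$. By Lemma~\ref{lem:one}(b),(d), there is a constant $b$ with $\E_n[Z_n^2;|Z_n|\le b]\ge\kappa$. We may assume $y_*\ge\eta b$. Put
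\[
\psi(y)=-\Phi''(y)=L^{-1}e^{-y/L}+\tfrac34(1+y)^{-5/2},\qquad \mathcal E=\Phi(y+z)-\Phi(y)-\Phi'(y)z .
\]
The function $\psi$ decreases, and $\psi(y+\eta b)\ge\kappa\psi(y)$ because $L\ge1$. Hence $\mathcal E\le-\kappa\psi(y)z^2$ if $|Z_n|\le b$. By concavity, $\mathcal E\le0$ whenever $z\ge-y$. If $z<-y$, then $\mathcal E\le4|z|\le4z^4/y^3$. Therefore, for $y_*$ large enough,
\[
\E_n\mathcal E\le\eta_n^2\big(-\kappa\psi(y)+cy^{-3}\big)\le-\kappa\eta_n^2L^{-1}e^{-y/L}.
\]
The claim now follows from $\eta_n^2\ge\eta^2L^2/N$, $Le^{-y/L}\ge L-\Phi(y)$ and $|\Phi'(y)\E_nz|\le c\Gamma_n$.

If $y\le y_*$, then $\Gamma_n\ge\bar\Gamma e^{-y_*}$, $\E_n\Phi(y+z)-\Phi(y)\le c$ and $L/N\le1$. So the claim holds after enlarging $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Let $V_n=\E[e_n\Phi(y_n)]$. For $n_0\le n\le N$, Lemma~\ref{lem:lyap} gives
\[
V_{n+1}\le\Big(1+\frac\kappa N\Big)V_n-\frac{\kappa L}N\E e_n+c\,\E[\Gamma_ne_n]+\E\big[(e_{n+1}-e_n)\Phi(y_{n+1})\big].
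\]
Since $\Phi\ge0$, we may bound $e_{n+1}-e_n$ by Lemma~\ref{lem:one}(e). This produces three terms.

For the first, note that $\Gamma_n\Phi(y_n)\le c$, and apply Lemma~\ref{lem:one}(f) to a multiple of $z\mapsto\Phi(y_n-\eta_nz)-\Phi(y_n)$:
\[
a_n\E_n[X_n\Phi(y_{n+1})]\le a_n\Phi(y_n)\E_nX_n+ca_n\Gamma_n\sqrt{e_n}\le c\big(\eps_n^2+\Gamma_ne_n+a_n^2\Gamma_n\big).
\]
For the second, we have $\Gamma_ny_n^+\le2\Gamma_n\log N+c/N$, as one sees by separating the cases $y_n\le2\log N$ and $y_n>2\log N$. By Lemma~\ref{lem:one}(b),(c) and the Cauchy--Schwarz inequality,
\[
a_n^2\E_n[U_n^2\Phi(y_{n+1})]\le cq_N^2a_n^2\Gamma_n(1+y_n^+)\le cq_N^2\big(a_n^2\Gamma_n\log N+1/N\big).
\]
The third is $cn^{-3}\E\Phi(y_{n+1})\le cn^{-2}$.

By Lemma~\ref{lem:weighted}, we have thus found numbers $b_n\ge0$ such that
\[
V_{n+1}\le\Big(1+\frac\kappa N\Big)V_n-\frac{\kappa L}N\E e_n+b_n,\qquad \sum_{n=n_0}^Nb_n\le cq_N^2\log^2N .
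\]
Multiply by $(1+\kappa/N)^{-n}$, which lies in $[e^{-\kappa},1]$, and sum. As $V_{n_0}\le c$ and $V_{N+1}\ge0$, we get $\sum_{n=n_0}^N\E e_n\le c(N/L)q_N^2\log^2N$. The terms with $n<n_0$ are bounded.
\end{proof}

\subsection{Regret Bound}

\begin{theorem}\label{thm:regret}
Run Algorithm 1 with any constant learning rate $\eta>0$, any cap $\bar\Gamma>0$ and any initial values. Then, for all $N\ge2$,
\[
\Reg(N)\le c\sqrt N\log^2N\quad\text{in Case I},\qquad \Reg(N)\le c\sqrt N\log^4N\quad\text{in Case II}.
\]
More generally, $\Reg(N)\le cN^{1/2+\rho}q_N^2\log^2N$ for $0\le\rho<\frac12$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}(a), $\Reg(N)\le c(\E S_N+\sum_{n\le N}\E e_n+N^{3/8})$. Apply Theorems~\ref{thm:explore}(a) and~\ref{thm:theta}.
\end{proof}

\begin{remark}\label{rem:zero}
If $x_0=0$ in Case I, then $J^*=0$, and the state and control are proportional to $\sqrt{\Gamma_n}$. Hence $J^*-J_n\le c\Gamma_n$. Steps 1 and 2 of Appendix~\ref{app:one} still give the moment bounds on $Z_n$, with $h_n=h+O(\Delta_n)$. So \eqref{eq:Spath} holds without its last term, and $\Reg(N)\le c\sqrt N$ for $\rho=0$. Assumption~\ref{as:noise} is not needed for this.
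\end{remark}

\subsection{Optimality}

The dependence on $\rho$ in Theorem~\ref{thm:regret} is sharp.

\begin{theorem}\label{thm:exponent}
Suppose that $Q\succeq0$, $R\succeq0$ and $P_1\succ0$, as is always true in Case I. For every $\rho\ge0$ and all choices of $\eta$, $\bar\Gamma$, $s_1$ and $K_1$,
\[
\lim_{N\to\infty}\frac{\log\Reg(N)}{\log N}=\min\Big\{\frac12+\rho,\,1\Big\}.
\]
\end{theorem}

In particular, the Robbins--Monro choices $\frac12<\rho\le1$ give almost linear regret. The lower bound, proved in Appendix~\ref{app:exponent}, comes from rare runs in which the variance collapses early. A decreasing learning rate weakens the noise that would otherwise revive it.

Finally, the exponent $\frac12$ cannot be improved by any method. The following is a continuous-time version of the argument of \cite{SF}; we include a proof in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
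Consider the Case II models with $d=l=1$, $C_j=D_j=0$, $F=Q=R=H=1$, $\nu=0$, $x_0\sim\mathcal N(0,1)$, $A=\epsilon$ and $B=1+\epsilon$. For all large $N$, every non-anticipative learner with square-integrable controls has regret at least $\kappa\sqrt N$ over $N$ episodes, for $\epsilon=0$ or for $\epsilon=N^{-1/4}$.
\end{proposition}

For small $|\epsilon|$ these models satisfy our assumptions with $\Theta=[-2,0]\times[\frac12,2]$. The estimates of Appendix~\ref{app:one}, and hence the constant in Theorem~\ref{thm:regret}, are uniform over them.

\section{Conclusions}\label{sec:concl}

In LQ reinforcement learning, exploration can be left to the policy gradient itself. A log-variance learned at any constant rate spends of order $\sqrt N$ on exploration, at a scale set by the noise in the returns, and leads to the optimal regret exponent. This gives an adaptive rule with a better bound than those of \cite{HJZ,HZ}, and it covers the multi-dimensional problems left open there. We do not claim that every deterministic schedule has a worse exponent. The gain is that no schedule has to be chosen.

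Several questions remain. The logarithmic factors have not been optimized, and the constant in the regret bound, unlike the limiting cost of exploration, depends on the hyperparameters. We have not treated expanding projection sets or separate variances for the control coordinates. Finally, the bursts have variance of order one. This causes no bias in LQ problems, where the optimal gain does not depend on the variance, but nonlinear problems may require a different rule.

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

We condition on the past and drop the index $n$. Thus $\theta=(K,P)\in\cK_n$ and $g=\sqrt\Gamma\in[0,\bar\Gamma^{1/2}]$ are deterministic, and all constants below are uniform in them. Write $K_k=K(t_k)$, $P_k=P(t_k)$, and $|\cdot|_p$ for the $L^p(\p)$ norm. Markov's inequality for polynomials bounds $|\dot\theta|$ by $cq^3$ on each piece. The grid refines the pieces, so
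\begin{equation}\label{eq:markov}
|\theta(t)-\theta(t_k)|\le c\eps\quad\text{for }t\in[t_k,t_{k+1}),\qquad \Delta\le c\eps .
\end{equation}
The norm $\|\cdot\|$ is chosen in Step 5. Before then we use only its equivalence to the $L^2$ norm.

\paragraph{Step 1: moments.}
The Burkholder--Davis--Gundy and Gronwall inequalities give, for each $p\ge2$ and $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:mom}
|x(t)|_p\le c_p,\qquad |x(t)-x_k|_p+|\delta_k|_p\le c_p\sqrt\Delta,\qquad \big|\E[\delta_k\mid x_k,\xi_k]\big|_p\le c_p\Delta ,
\end{equation}
where the last bound uses It\^o's formula. For deterministic matrices $b_k$, put $|b|^2=\sum_k\Delta|b_k|^2$ and
\[
I_b(g)=\sum_k\xi_k^\top b_kx_k\,\delta_k .
\]
Split each term into its conditional mean given the history up to $t_k$ and a martingale difference. By \eqref{eq:mom} and the inequalities of Burkholder and Minkowski,
\[
|I_b(g)|_p\le c_p\sum_k\Delta|b_k|+c_p\Big(\sum_k\Delta|b_k|^2\Big)^{1/2}\le c_p|b| .
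\]
In the same way $Z=Z(g)$ satisfies $|Z(g)|_p\le c_p$.

For fixed $x_0$, Brownian motions and $\xi$, the state is affine in $g$. Hence $I_b$ and $Z$ are polynomials in $g$ of degree at most three. Lagrange interpolation at four fixed points of $[0,\bar\Gamma^{1/2}]$ bounds their coefficients in $L^p$. Therefore
\begin{equation}\label{eq:lip}
|I_b(g)-I_b(0)|_p\le c_p\,g|b|,\qquad |Z(g)-Z(0)|_p\le c_p\,g .
\end{equation}

\paragraph{Step 2: mean increments and part (b).}
Under a constant control, the first two conditional moments of the state solve a linear ODE. So $\E[\delta_k\mid x_k=x,u_k=u]$ is a quadratic form in $(x,u)$ plus a constant, and its coefficients are smooth in $\Delta$. By It\^o's formula it equals
\[
-\frac\Delta2\Big\{u^\top\big(\cR(P_k)+O(\Delta)\big)u+2u^\top\big(\cB(P_k)+O(\Delta)\big)x\Big\}+\text{terms free of }u,
\]
where the $O(\Delta)$ terms are deterministic matrices. Substitute $u=K_kx+g\xi_k$ and use $\E[\frac12(|\xi|^2-l)\,\xi^\top\Psi\xi]=\tr\Psi$. With $\Sigma_k=\E[x_kx_k^\top]$, we get
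\begin{align}
\E Z&=-\frac\Gamma2\sum_k\Delta\big(\tr\cR(P_k)+O(\Delta)\big),\label{eq:EZ}\\
\E Y^K(t)&=-\Gamma\big(\cR(P_k)K_k+\cB(P_k)+O(\Delta)\big)\Sigma_k,\qquad t\in[t_k,t_{k+1}).\label{eq:EY}
\end{align}
Note that the discretization errors also carry the factor $\Gamma$. Part (b) follows from \eqref{eq:EZ}, \eqref{eq:markov} and Step 1.

\paragraph{Step 3: nondegeneracy and part (a).}
On polynomials $f$ of degree at most two, the map $f\mapsto\E[f(x_{k+1})\mid x_k=\cdot\,]$ is the identity plus $O(\Delta)$. For $n\ge n_0$, any product of at most $T/\Delta$ such maps therefore has a uniformly bounded inverse. In Case II, Jensen's inequality and the assumption on $x_0$ give
\[
\E f(x_k)^2\ge\E\big(\E[f(x_k)\mid x_0]\big)^2\ge\kappa|f|^2,
\]
where $|f|$ is the norm of the coefficients. Consequently
\begin{equation}\label{eq:nondeg}
\Sigma_k\succeq\kappa I,\qquad \operatorname{Var}(x_k^\top\Psi x_k)\ge\kappa|\Psi|^2\quad\text{for symmetric }\Psi .
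\end{equation}
In Case I only the first bound is needed. It follows from $\E x_{k+1}=(1+O(\Delta))\E x_k$ and $x_0\ne0$.

By \eqref{eq:square}, $J^*-J_n=\frac12\E\int_0^T(u-K^*x)^\top\cR(P^*)(u-K^*x)\,\dd t$. On $[t_k,t_{k+1})$,
\begin{equation}\label{eq:split}
u-K^*(t)x(t)=g\xi_k+(K_k-K^*(t))x_k-K^*(t)(x(t)-x_k).
\end{equation}
The first two terms are uncorrelated, and the third has second moment $O(\Delta)$. Since $\Delta+\eps^2\le cn^{-5/8}$, part (a) follows from \eqref{eq:markov} and \eqref{eq:nondeg}. For the lower bound in Case I we use that $K-K^*$ is constant and $\int_0^TP^*\dd t>0$. For $n<n_0$ the lower bound holds after enlarging $c$.

\paragraph{Step 4: part (d).}
Let $g=0$ for the moment. The $\delta_k$ are then independent of $\xi$, so $\E Z(0)^2=\frac l2\sum_k\E\delta_k^2$. Write $\Delta_kW$ for a Brownian increment on the $k$-th step. Up to an error $O(\Delta)$ in $L^2$, $\delta_k$ equals
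\[
\nu\Delta_kW^{(r)}-x_k^\top P_k\Big(\sum_j(C_j+D_jK_k)x_k\,\Delta_kW^{(j)}+F\Delta_kW^{(0)}\Big).
\]
Together with \eqref{eq:lip}, this gives
\begin{equation}\label{eq:var}
\E Z(g)^2=\frac l2\sum_k\Delta\,\E v(x_k,K_k,P_k)+O(\sqrt\Delta+g),
\end{equation}
where $x_k$ on the right is the state for $g=0$.

By \eqref{eq:mom}, \eqref{eq:nondeg} and the Paley--Zygmund inequality, $\p(\kappa\le|x_k|\le c)\ge\kappa$. By Assumption~\ref{as:noise} and compactness, $v\ge\kappa$ on this event. This proves the second assertion of (d), after enlarging $n_0$.

Next, drive $x$ and $x^*$ by the same noise. Their difference solves a linear SDE forced by $u-K^*x$. By \eqref{eq:split} and Gronwall's inequality, $\sup_t|x(t)-x^*(t)|_2^2\le c(e+\eps)$. Since $v$ is a polynomial and all moments are bounded, the sum in \eqref{eq:var} is $\sigma^2+O((e+\eps)^{1/2})$. This proves the first assertion.

\paragraph{Step 5: the norm.}
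Let $n\ge n_0$, $\alpha(t)=|K(t)-K^*(t)|$ and $\beta(t)=|P(t)-P^\circ(t)|$. By \eqref{eq:foc},
\[
\cR(P)K+\cB(P)=\cR(P^\circ)(K-K^*)+O(\beta).
\]
Write a dot for the Frobenius product. From \eqref{eq:EY}, \eqref{eq:markov}, \eqref{eq:nondeg} and Young's inequality we obtain, for each $t$,
\begin{equation}\label{eq:actor}
(K-K^*)\cdot\E Y^K\le\Gamma(-\kappa\alpha^2+c\beta^2+c\eps^2).
\end{equation}

Now consider the critic in Case II. The state and control started from $x_k=x$ are the sum of two parts. One is the solution with $F=0$ and $g=0$, which is linear in $x$ and does not involve $(\xi,W^{(0)})$. The other is free of $x$ and changes sign with $(\xi,W^{(0)})$. Cross terms therefore have mean zero, and \eqref{eq:square} gives
\[
\E[-2G_k\mid x_k=x]=x^\top\big(P^*(t_k)+\Xi_k\big)x+\text{const},
\]
where $x^\top\Xi_kx\ge0$ is the last term of \eqref{eq:square} for the first part. Let $t\in[t_k,t_{k+1})$. By \eqref{eq:split} and \eqref{eq:markov}, $|\Xi_k|\le c(\int_t^T\alpha^2+\eps)$. As $\alpha$ is bounded, $|\Xi_k|^2\le c(\int_t^T\alpha^2+\eps^2)$. Since $\tilde x_k$ is an independent copy of $x_k$,
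\[
\Psi\cdot\E Y^P(t)=\Gamma\operatorname{Cov}\Big(x_k^\top\Psi x_k,\ x_k^\top\big(P^*(t_k)+\Xi_k-P_k\big)x_k\Big).
\]
Taking $\Psi=P(t)-P^*(t)$ and using \eqref{eq:nondeg}, we find
\begin{equation}\label{eq:critic}
(P-P^*)\cdot\E Y^P\le\Gamma\Big(-\kappa\beta^2+c\int_t^T\alpha^2+c\eps^2\Big).
\end{equation}

For a large constant $\lambda$, the sum of \eqref{eq:actor} and $\lambda$ times \eqref{eq:critic} is at most
\[
\Gamma\Big(-2\mu(\alpha^2+\lambda\beta^2)+c_1\int_t^T\alpha^2+c\eps^2\Big)
\]
for some $\mu,c_1>0$. Choose a power of two $q_*\ge2c_1T/\mu$, and let $w(t)=2^i$ on the $i$-th of $q_*$ equal subintervals of $[0,T)$. Then $\int_0^tw\le2Tw(t)/q_*$. By Fubini's theorem,
\[
c_1\int_0^Tw(t)\int_t^T\alpha^2\,\dd t'\,\dd t\le\mu\int_0^Tw\alpha^2\,\dd t .
\]
Define $\|(K,P)\|^2=\int_0^Tw(|K|^2+\lambda|P|^2)\,\dd t$, with inner product $\langle\cdot,\cdot\rangle$. We have shown that
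\begin{equation}\label{eq:mono}
\langle\theta-\theta^*,\E Y\rangle\le\Gamma(-\mu e+c\eps^2).
\end{equation}
In Case I, $\beta=0$, and \eqref{eq:mono} follows from \eqref{eq:actor} with $w=\lambda=q_*=1$. In both cases the formulas for $\E Y$ also show that $\|\E Y\|\le c\Gamma$.

\paragraph{Step 6: parts (c) and (e).}
Let $\pi_n$ be the $L^2$ projection onto $\cV_n$, and define
\[
X=\langle\theta-\theta^*,\pi_nY\rangle,\qquad U=\|\pi_nY\| .
\]
Since $\theta\in\cK_n\subset\cV_n$, we have $\theta_{n+1}=\Pi_n(\theta+a\pi_nY)$, and so $\|\theta_{n+1}-\theta\|\le cU$. For any deterministic $\varphi$,
\begin{equation}\label{eq:test}
\int_0^T\varphi\cdot Y^K\dd t=g\,I_b(g),\qquad |b|\le\|\varphi\|_{L^2},
\end{equation}
where $b_k$ is the average of $\varphi$ on the $k$-th step. Apply this to the $O(q^2)$ elements of an orthonormal basis, and note that $|Y^P(t)|_4\le c\Gamma$. This yields $|U^2|_2\le cq^2\Gamma$, proving (c).

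Enlarge $n_0$ so that $q_n\ge q_*$ for $n\ge n_0$. Then $w$ is constant on each piece. The sets $\cV_n$ and $\cK_n$ are products over the pieces and over the two components. Hence $\pi_n$ and $\Pi_n$ are also the projections for $\|\cdot\|$.

In Case II, $P^*$ solves an analytic ODE, so $\theta^*$ extends holomorphically to a neighborhood of $[0,T]$. Its Taylor polynomials of degree $q-1$ on the pieces have uniform error at most $c(c/q)^q$. This is $O(n^{-3})$ because $q\ge\frac12\log n$. For large $n$ these polynomials take values in $\Theta$, by Assumption~\ref{as:set}. In Case I, $\theta^*\in\cK_n$. In both cases, then,
\[
\|\pi_n\theta^*-\theta^*\|\le\|\Pi_n\theta^*-\theta^*\|\le cn^{-3}.
\]
Since $\Theta$ is bounded and $\Pi_n$ is nonexpansive,
\[
e_{n+1}\le\|\theta_{n+1}-\Pi_n\theta^*\|^2+cn^{-3}\le\|\theta-\theta^*+a\pi_nY\|^2+cn^{-3}.
\]
This is the first assertion of (e). The second follows from \eqref{eq:mono} and
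\[
\E X=\langle\theta-\theta^*,\E Y\rangle+\langle\theta^*-\pi_n\theta^*,\E Y\rangle .
\]

\paragraph{Step 7: part (f).}
We have $X=\langle\pi_n(\theta-\theta^*),Y\rangle$. The contribution of $Y^P$ has $L^2$ norm at most $c\Gamma\sqrt e$, so the Cauchy--Schwarz inequality suffices for it. By \eqref{eq:test}, the contribution of $Y^K$ is $gI_b(g)$ with $|b|\le c\sqrt e$. Replacing $\xi$ by $-\xi$ changes the sign of $I_b(0)$ and leaves $Z(0)$ unchanged. Hence $\E[I_b(0)f(Z(0))]=0$, and \eqref{eq:lip} gives
\[
g\,\big|\E[I_b(g)f(Z(g))]\big|\le g\,|I_b(g)-I_b(0)|_2\,|Z(g)|_2+g\,|I_b(0)|_2\,|Z(g)-Z(0)|_2\le c\Gamma\sqrt e .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:explore}(b)}\label{app:limit}

Let $\rho=0$. By Theorems~\ref{thm:explore}(a) and~\ref{thm:theta}, $N^{-1}\sum_{n\le N}\E(e_n+\Gamma_n)\to0$. So Lemma~\ref{lem:one}(b),(d) give
\[
\frac1N\sum_{n\le N}\E\big|\E_n\zeta_n^2-l\sigma^2/2\big|\to0,\qquad \E_n\zeta_n^4\le c .
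\]
These two conditions imply the functional central limit theorem for martingales \cite[Theorem 7.1.4]{EK}, namely $N^{-1/2}M_{n(\cdot)}\Rightarrow\sigma\sqrt{l/2}\,\mathsf W$.

Below, $o_\p(\sqrt N)$ denotes terms that are uniformly of that order over all indices up to $N$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:weighted},
\[
\E\sum_{n\le N}\Gamma_n|h_n-h|\le c\,(\E S_N)^{1/2}\Big(\E\sum_{n\le N}\Gamma_n(e_n+\eps_n^2)\Big)^{1/2}\le cN^{1/4}\log^2N .
\]
Hence \eqref{eq:balance} becomes
\begin{equation}\label{eq:sk}
s_n/\eta=M_n-hS_n+o_\p(\sqrt N).
\end{equation}
It remains to show that $hS_n=\max_{j\le n}M_j+o_\p(\sqrt N)$.

For the upper bound, let $j$ be the last index in $[1,n]$ with $s_j\ge s_1\wedge(-\log N)$. Then $S_n\le S_j+\bar\Gamma$, and \eqref{eq:sk} at $j$ gives $hS_n\le M_j+o_\p(\sqrt N)$.

For the lower bound, we first show that $\max_{n\le N}s_n^+=o_\p(\sqrt N)$. If $s_n>0$, let $j$ be the smallest index such that $s_j,\dots,s_n$ are all positive. Then $s_j\le|s_1|+\eta\max_{i\le N}|Z_i|=o_\p(\sqrt N)$, by the fourth moment bound. Also $\Gamma_i=\bar\Gamma$ for $j\le i\le n$. By \eqref{eq:sk},
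\[
s_n/\eta\le M_n-M_j-h\bar\Gamma(n-j)+o_\p(\sqrt N).
\]
With probability tending to one, $M_n-M_j<h\bar\Gamma(n-j)$ for all pairs with $n-j>N^{3/4}$. Over the other pairs, $M_n-M_j=o_\p(\sqrt N)$ because the limit $\mathsf W$ is continuous. This proves the claim. Now \eqref{eq:sk} gives $hS_n\ge hS_j\ge M_j-o_\p(\sqrt N)$ for all $j\le n$.

The convergence in law follows from \eqref{eq:sk} and the continuous mapping theorem. After division by $\sqrt N$, the first term on the right of \eqref{eq:Spath} is bounded in $L^2$ and the others tend to zero in $L^1$. So $S_N/\sqrt N$ is uniformly integrable. Since $\E\overline{\mathsf W}_1=\sqrt{2/\pi}$, the last assertion follows. \qed

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

The upper bound follows from Theorem~\ref{thm:regret} and $\Reg(N)\le cN$. For the lower bound, let $N$ be large and put $b=8\log N$.

\paragraph{Step 1: an early collapse.}
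We claim that the event
\[
\Omega_N=\{y_2\ge2b,\ K_2\in\partial\Theta_K\}
\]
has probability at least $\exp(-c\sqrt{\log N})$, where $y_n=-s_n$. Since $q_1=1$ and $\Delta_1=T$, the first iteration has a single step. Thus $Z_1=\frac12(|\xi_0|^2-l)\delta_0$, and $K_2$ is the projection onto $\Theta_K$ of $K_1+a_1\sqrt{\Gamma_1}\,\xi_0x_0^\top\delta_0/T$.

Let $\hat x$ solve \eqref{eq:sde} from $0$, with $F=0$ and the constant control $u$. The part of $\E[-2\delta_0\mid x_0,u_0=u]$ that is quadratic in $u$ is
\[
u^\top\Psi u=Tu^\top Ru+\E\int_0^T\hat x^\top Q\hat x\,\dd t+\E[\hat x(T)^\top P_1\hat x(T)] .
\]
All three terms are nonnegative, and we check that $\Psi\ne0$. This is clear if $R\neq0$. If $R=0$, then $D_ju\ne0$ for some $j$ and $u$, by \eqref{eq:foc}. The covariance of $\hat x(T)$ is
\[
\int_0^Te^{A(T-t)}\sum_j\E\big[(C_j\hat x+D_ju)(C_j\hat x+D_ju)^\top\big]e^{A^\top(T-t)}\dd t .
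\]
The integrand is continuous, positive semidefinite and nonzero at $t=0$. So the third term is positive.

For large $z$, the event
\[
\{\kappa\le|x_0|\le c,\quad z\le|\xi_0|\le2z,\quad \xi_0^\top\Psi\xi_0\ge\kappa z^2\}
\]
therefore has probability at least $e^{-cz^2}$. Given $(x_0,\xi_0)$ in this event, $-\delta_0$ has mean at least $\kappa z^2$ and second moment at most $cz^4$. By the Paley--Zygmund inequality, $\delta_0\le-\kappa z^2$ with conditional probability at least $\kappa$. In that case $Z_1\le-\kappa z^4$. Also, the increment of $K_1$ has norm at least $\kappa z^3$, which puts $K_2$ on $\partial\Theta_K$. Taking $z=c(\log N)^{1/4}$ proves the claim.

\paragraph{Step 2: a long pause.}
Condition on the first iteration and suppose that $\Omega_N$ holds. Let $\tau=\inf\{n\ge2:y_n\le b\}$ and $\Lambda=y_{N\wedge\tau}-y_2$. For $2\le n<\tau$ we have $\Gamma_n\le\bar\Gamma N^{-8}$. Lemma~\ref{lem:one}(b) and Burkholder's inequality give
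\[
|\E\Lambda|\le cN^{-7},\qquad |\Lambda|_p\le c_pN^{(1/2-\rho)^+}\sqrt{\log N}\quad\text{for every }p\ge2 .
\]
On $\{\tau\le N\}$ we have $\Lambda\le-b$. So either $\p(\tau>N)\ge\frac12$, or
\[
1\le\frac b2-cN^{-7}\le\E[\Lambda;\tau>N]\le|\Lambda|_p\,\p(\tau>N)^{1-1/p}.
\]
As $p$ is arbitrary, $\p(\tau>N)\ge N^{-(1/2-\rho)^+-o(1)}$, uniformly on $\Omega_N$.

By Assumption~\ref{as:set}, $\|K_2-K^*\|_{L^2}\ge2\kappa_1$ on $\Omega_N$, for a constant $\kappa_1>0$. By Lemma~\ref{lem:one}(c),
\[
\E\sum_{2\le n<N\wedge\tau}\|\theta_{n+1}-\theta_n\|\le cN^{-3}\log N .
\]
By Markov's inequality, the gain moves by more than $\kappa_1$ before time $N\wedge\tau$ with probability $O(N^{-2})$. Hence, with conditional probability at least $N^{-(1/2-\rho)^+-o(1)}$, we have $\|K_n-K^*\|_{L^2}\ge\kappa_1$ for all $2\le n\le N$. Step 1 and Lemma~\ref{lem:one}(a) now give
\[
\Reg(N)\ge N^{1-(1/2-\rho)^+-o(1)}-cN^{3/8},
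\]
which is the required bound. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The Riccati equation is $\dot P+2\epsilon P+1-(1+\epsilon)^2P^2=0$ with $P(T)=1$. Its solution is $1+O(\epsilon^2)$, so the optimal gain is $K^\epsilon=-1-\epsilon+O(\epsilon^2)$, and $K^0=-1$. Let $\epsilon=N^{-1/4}$. With sums over the $N$ episodes, put
\[
\mathcal L_i=\tfrac12\sum\int_0^T(u-K^ix)^2\dd t,\qquad i\in\{0,\epsilon\}.
\]
By \eqref{eq:square}, the regret in model $i$ is the mean of $\mathcal L_i$ under its law $\p_i$. For large $N$, on every path,
\[
\mathcal L_0+\mathcal L_\epsilon\ge\frac{\epsilon^2}{16}\sum\int_0^Tx^2\dd t .
\]

Let $\kappa=\min\{T/1024,1/8\}$, and suppose that the regret in model $0$ is at most $\kappa\sqrt N$. The two drifts differ by $\epsilon(u+x)$. By Girsanov's theorem, the relative entropy of $\p_0$ with respect to $\p_\epsilon$ is at most $\epsilon^2\kappa\sqrt N=\kappa$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

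Under $\p_0$ we have $x(t)=x^*(t)+\int_0^te^{-(t-t')}(u+x)\,\dd t'$, where $x^*$ is the Ornstein--Uhlenbeck process driven by the same noise. Young's convolution inequality gives
\[
\sum\int_0^Tx^2\dd t\ge\tfrac12\sum\int_0^T(x^*)^2\dd t-2\mathcal L_0 .
\]
The copies of $x^*$ are independent and $\E x^*(t)^2\ge\frac12$. By the law of large numbers and Markov's inequality, for large $N$ the event
\[
\Big\{\mathcal L_0\le4\kappa\sqrt N,\quad \sum\int_0^Tx^2\dd t\ge NT/8\Big\}
\]
has $\p_0$-probability at least $\frac12$, and hence $\p_\epsilon$-probability at least $\frac14$. On it, $\mathcal L_\epsilon\ge T\sqrt N/256$. The regret in model $\epsilon$ is therefore at least $\kappa\sqrt N$. \qed

\end{document}
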